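# How Much Instability Can Online Gradient Feedback Counteract?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online gradient descent controller of Nonhoff and Müller, the state of a linear system enters the feedback loop only through one cost gradient per time step. Their regret bound requires $\rho\|A\|<1/2$, where $\rho=(\kappa-1)/(\kappa+1)$ and $\kappa$ is the condition number of the state costs. We ask which restriction of this kind is forced on every algorithm with such feedback. The answer is governed by a number $\nu(A)$ obtained from one Lyapunov equation. If $\rho\nu(A)<1$, the controller with a matrix step size has regret at most linear in the squared path length. If $\rho\nu(A)>4.4$, every deterministic algorithm, linear or not, has exponential worst-case regret even when the path length is zero. The constant holds in every dimension. It cannot be lowered below $2$ in general, and it improves to $1+O(N^{-1/2})$ for $N$ identical subsystems.

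## 1. Introduction

In online convex optimization (OCO), an algorithm commits to an action before the current cost function is revealed, and its regret compares the accumulated cost with an optimum in hindsight. Nonhoff and Müller (2020) adapted online gradient descent (OGD) to the control of a linear system with state matrix $A$. For $\alpha_x$-strongly convex and $l_x$-smooth state costs, they bound the regret by the variation of the minimizers, provided that

$$\|A\|<\frac{l_x+\alpha_x}{2(l_x-\alpha_x)}. \tag{1}$$

They motivate (1), there and in (Nonhoff and Müller, 2021), by the need for one gradient step to offset the instability of the plant. A controller that uses the measured state directly can avoid the issue by prestabilization (compare Nonhoff and Müller, 2022). In their original algorithm, however, the state appears only inside the gradient. This raises the question of whether a condition like (1) binds every algorithm with this feedback structure, and if so, what should replace $\|A\|$.

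Known limitations of gradient feedback mostly concern linear algorithms. For minimizers generated by modes on the unit circle, Wu et al. (2025) and Van Scoy and Bianchin (2025) bound the convergence rate of linear time-invariant methods. Guille-Escuret et al. (2022) prove a lower bound for all first-order methods under pointwise gradient conditions. Their setting has no dynamics, and the number of steps must be smaller than the dimension.

In control terms, the gradient is a state measurement with a bounded relative error. For a single uncertain channel, the product of the unstable eigenvalues determines the largest error compatible with quadratic stabilization (Elia and Mitter, 2001; Fu and Xie, 2005). Nonlinear controllers do not improve the margin against unstructured *dynamic* uncertainty (Poolla and Ting, 1987), but here the error bound must hold at each single instant. With such memoryless errors, nonlinear controllers can do better. Ding et al. (2019) show this for scalar systems with random multiplicative noise, and they also show that the tolerable instability remains finite.

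In this work, we determine the admissible instability for every system, up to an absolute constant. Sufficiency follows from a standard quadratic stability argument. The main contribution is the converse, which covers all deterministic algorithms and all horizons for a fixed plant. To our knowledge, no such dimension-free converse was available. The proof uses a resisting oracle (Nemirovski and Yudin, 1983) that reveals the initial state one digit at a time. The Gaussian correlation inequality shows that the digits can remain unpredictable while every gradient remains admissible.

Section 2 introduces the setting and the algorithm, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. The main proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^TPx$. The standard Gaussian measure, in any dimension, is $\mathbb P$, and $\mathbb E$ is the corresponding expectation. A set $\mathcal S$ is symmetric if $\mathcal S=-\mathcal S$.

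## 2. Setting and Algorithm

### 2.1 Problem setup

Following Nonhoff and Müller (2020), we study the system

$$x_t=Ax_{t-1}+Bu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m. \tag{2}$$

The cost $L_t$ becomes available after $u_t$ has been applied. An initial cost $L_0$ is available at the start and is not charged. The regret is

$$\mathcal R=\sum_{t=1}^T \big(L_t(x_t,u_t)-L_t(x_t^*,u_t^*)\big),$$

where $(x_t^*,u_t^*)$ is the trajectory of (2) from $x_0$ with the least total cost.

**Assumption 1.** $L_t(x,u)=f_t^x(x)+f_t^u(u)$. Here $f_t^x$ is $\alpha_x$-strongly convex and $l_x$-smooth with $0<\alpha_x<l_x$, and $f_t^u$ is $\alpha_u$-strongly convex and $l_u$-smooth with $0<\alpha_u\le l_u$.

**Assumption 2.** The minimizer $(\theta_t,\eta_t)$ of $L_t$ satisfies $\theta_t=A\theta_t+B\eta_t$.

**Assumption 3.** $S_c=(B\ \ AB\ \cdots\ A^{\mu-1}B)$ has rank $n$.

We do not assume (1). Conditioning and variation are measured by

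$$\rho=\frac{l_x-\alpha_x}{l_x+\alpha_x},\qquad V_T=\|x_0-\theta_0\|^2+\|\eta_0\|^2+\sum_{t=1}^T\big(\|\theta_t-\theta_{t-1}\|^2+\|\eta_t-\eta_{t-1}\|^2\big).$$

**Definition 4.** A *gradient feedback algorithm* has a fixed integer look-ahead $j\ge0$. At time $t$ it chooses an offset $s_t\in\mathbb R^n$, receives

$$y_t=\nabla f^x_{t-1}(z_t),\qquad z_t=A^jx_{t-1}+s_t, \tag{3}$$

and then chooses $u_t$. Both choices are arbitrary deterministic functions of $A$, $B$, $T$, the constants in Assumption 1, the functions $f_0^u,\dots,f_{t-1}^u$, and the vectors $y_i$ received so far.

The basic case is $j=0$ and $s_t=0$, in which the controller measures the gradient at the current state. The look-ahead and the offset also allow gradients at predicted states, so the class contains the algorithm of Nonhoff and Müller (2020).

Next, we define the measure of instability. Let $\mathcal U$ be the real spectral subspace of $A$ for the eigenvalues of modulus greater than one. Let $n_+=\dim\mathcal U$, and let $A_+$ be the restriction of $A$ to $\mathcal U$. The backward Gramian $G$ is the positive definite operator on $\mathcal U$ given by

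$$x^TGx=\sum_{k=1}^\infty\|A_+^{-k}x\|^2,\qquad\text{equivalently}\qquad A_+^TGA_+=G+I. \tag{4}$$

With $\lambda_1\le\dots\le\lambda_{n_+}$ denoting its eigenvalues, we set

$$\nu_N=\Big(1+\frac{N}{\lambda_1+\dots+\lambda_N}\Big)^{1/2},\qquad \nu=\nu(A)=\nu_1 .$$

If $n_+=0$, we set $\nu=1$. Otherwise, (4) shows that $\nu$ is the norm of $A_+$ induced by $\|\cdot\|_G$. It also gives $\|A_+x\|_G\le\|A\|\|x\|_G$ and $(\det A_+)^2=\prod_i(1+1/\lambda_i)$. Hence,

$$\text{spectral radius of }A\ \le\ \nu\ \le\ \min\{\|A\|,|\det A_+|\}. \tag{5}$$

### 2.2 Preconditioned online gradient descent

We use the controller of Nonhoff and Müller (2020), with the scalar step size of the state update replaced by a matrix $\Gamma$. For a vector consisting of $\mu$ blocks of length $m$, let $W$ shift the blocks down by one, inserting a zero block, and let $E$ extract the last block. Let $\Sigma=\sum_{i=0}^{\mu-1}A^iB$.

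> **Algorithm 1.** Set $v_0=0\in\mathbb R^m$ and $b_0=0\in\mathbb R^{\mu m}$. At time $t$:
>
> Input OGD: $\ v_t=v_{t-1}-\frac{2}{l_u+\alpha_u}\nabla f_{t-1}^u(v_{t-1})$
>
> Prediction: $\ z_t=A^\mu x_{t-1}+\Sigma v_t+S_cWb_{t-1}$
>
> State OGD: $\ b_t=Wb_{t-1}-S_c^T(S_cS_c^T)^{-1}\,\Gamma\,\nabla f^x_{t-1}(z_t)$
>
> Output: $\ u_t=v_t+Eb_t$

This is a gradient feedback algorithm with $j=\mu$. The vector $b_t$ stores the input corrections scheduled for the next $\mu$ steps. To choose $\Gamma$, we take $\sigma>0$ and a symmetric matrix $P$ such that

$$(1+\sigma)\rho^2<1,\qquad P\succeq I,\qquad A^TPA\preceq P+\sigma I, \tag{6}$$

and set

$$\Gamma=\frac{2(1+\sigma)}{l_x+\alpha_x}(P+\sigma I)^{-1}. \tag{7}$$

If $n_+=n$ and $\rho\nu<1$, one can take $\sigma=1/\lambda_1$ and $P=G/\lambda_1$. Then $\Gamma$ is a multiple of $(I+G)^{-1}$.

## 3. Theoretical Analysis

Assumptions 1–3 hold throughout. We first give the sufficient condition.

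**Theorem 5.** *If $\rho\nu<1$, then (6) is feasible. For any solution, Algorithm 1 with (7) satisfies*

$$\mathcal R\le\Lambda V_T, \tag{8}$$

*where $\Lambda$ is independent of $T$, $x_0$ and the cost sequence.*

The proof is in Appendix A. By (5), condition (1) implies $\rho\nu<1$. Our main result shows that no algorithm can relax the latter condition by more than a constant factor. Let

$$C_1=4.4,\qquad C_N=\Big(1-\frac{3}{2\sqrt N}\Big)^{-1}\quad(N\ge4).$$

**Theorem 6.** *Suppose that $\rho\nu_N>C_N$ for some $N\le n_+$ with $N=1$ or $N\ge4$. For each look-ahead $j$, there are $r>1$ and $c_0,c_1>0$ with the following property. For every gradient feedback algorithm and every $T\ge1$, there are an initial state with $\|x_0\|\le1$ and costs*

$$L_t(x,u)=\tfrac12x^TQ_tx+\tfrac{\alpha_u}{2}\|u\|^2,\qquad \alpha_xI\preceq Q_t\preceq l_xI,$$

*for which*

$$\mathcal R\ge c_0r^{2T}-c_1. \tag{9}$$

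The proof is in Appendix B.

**Remark 7.** In Theorem 6, the minimizer is always the origin, so $V_T\le1$. Revealing the minimizers in advance therefore does not help. Neither does revealing the values $f^x_{t-1}(z_t)$, since adding constants to the costs makes these values zero without changing the regret.

To combine the theorems, fix $\alpha_x,\alpha_u,l_u$ and let $l_x$ vary. Let $\rho^*(A,B)$ be the supremum of all $\rho\in(0,1)$ for which some gradient feedback algorithm satisfies a bound of the form (8).

**Corollary 8.** *For every controllable pair $(A,B)$ and every $N\ge4$,*

$$\frac1{\nu(A)}\le\rho^*(A,B)\le\frac{4.4}{\nu(A)},\qquad \frac1{\nu(A)}\le\rho^*(I_N\otimes A,\,I_N\otimes B)\le\frac{C_N}{\nu(A)}.$$

*Proof.* If $n_+=0$, Theorem 5 gives $\rho^*=1$ in both cases. Otherwise, the Gramian of $I_N\otimes A$ is $I_N\otimes G$, so that system has $\nu_N=\nu_1=\nu(A)$. Now apply Theorems 5 and 6. ∎

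Thus, for many identical subsystems coupled through their costs, Algorithm 1 is asymptotically optimal among all gradient feedback algorithms. The rate of convergence does not depend on the subsystem. For a single system, some gap is unavoidable, as the scalar case shows.

**Proposition 9.** *Let $n=m=1$, $A=a$ and $B=1$. If $\rho|a|<1+\rho$, a nonlinear gradient feedback algorithm with $j=0$ and $s_t=0$ satisfies (8). If $\rho|a|>1+\rho$, the conclusion of Theorem 6 holds. The latter statement extends to every system with a real eigenvalue $a$.*

The proof is in Appendix C. Letting $\rho\to1$ shows that $C_1$ cannot be replaced by a number below $2$.

## 4. Examples

We first consider the system simulated by Nonhoff and Müller (2020),

$$A=\begin{pmatrix}1.05&0.7&1.75\\0.35&0.7&1.05\\1.4&0.105&1.855\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\\1\end{pmatrix}.$$

It has $\|A\|\approx3.355$ and a single unstable eigenvalue, which equals $\nu\approx3.260$. With $\kappa=l_x/\alpha_x$, condition (1) allows $\kappa$ up to about $1.35$, and Theorem 5 allows $\kappa$ up to about $1.88$. By Proposition 9, every algorithm fails for $\kappa>2.59$. For $N$ copies, the critical condition number tends to $(\nu+1)/(\nu-1)\approx1.88$.

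Second, none of the other quantities in (5) can replace $\nu$. Let $n\ge2$, let $e_i$ be the unit vectors, and consider the delay line

$$Ae_i=e_{i+1}\ \ (i<n),\qquad Ae_n=n\,e_1,\qquad B=e_1.$$

Its spectral radius is $n^{1/n}\to1$, while $\|A\|=|\det A|=n$. By (4), $G$ is diagonal with entries $i-1+n/(n^2-1)$, so $\nu^2=n+1-1/n$. Hence, $\rho^*$ is of order $n^{-1/2}$. The spectral radius would suggest order $1$, and the norm or determinant would suggest order $1/n$.

Third, the matrix step size is needed. Let $B=I$, $\mu=1$, $\alpha_x=1$, $l_x=2$, and

$$A=\begin{pmatrix}2&0&0\\0&0&5\\0&0&0\end{pmatrix},\qquad Q=\begin{pmatrix}1&0&0\\0&1.5&0.5\\0&0.5&1.5\end{pmatrix}.$$

Here $\rho\nu=2/3$, so Theorem 5 applies. However, for $f_t^x(x)=\frac12x^TQx$, $\eta_t=0$ and $\Gamma=\gamma I$, the closed loop is $x_t=(I-\gamma Q)Ax_{t-1}$. Its eigenvalues include $2(1-\gamma)$ and $-2.5\gamma$, so it is unstable for every $\gamma$.

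## 5. Conclusion

A tradeoff between instability and conditioning is inherent to gradient feedback. It is described by the norm of the unstable dynamics in the metric of the backward Gramian. Preconditioned OGD attains the limit within a factor $4.4$ for every system, and within a factor tending to one for many identical subsystems.

The best universal constant lies between $2$ and $4.4$ and remains to be found. Our converse does not cover randomized algorithms or a time-varying look-ahead. It does cover underactuated systems with $j=0$ and $s_t=0$, but the threshold for this narrower class may be smaller.

## Appendix A. Proof of Theorem 5

We begin with three auxiliary results. First, an $\alpha$-strongly convex, $l$-smooth function $f$ with minimizer $\theta$ satisfies (Nesterov, 2018, Theorem 2.1.15)

$$\Big\|z-\theta-\frac{2}{l+\alpha}\nabla f(z)\Big\|\le\frac{l-\alpha}{l+\alpha}\|z-\theta\|. \tag{A.1}$$

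Second, if finite nonnegative sequences satisfy $a_{t+1}\le qa_t+w_t$ for $t\ge1$, with $0\le q<1$, the triangle inequality gives

$$\|a\|_{\ell_2}\le\frac{a_1+\|w\|_{\ell_2}}{1-q}. \tag{A.2}$$

Third, the following lemma shows that (6) is feasible when $\rho\nu<1$.

**Lemma 10.** *For each $\sigma>\nu^2-1$, there is $P\succ I$ with $A^TPA\prec P+\sigma I$.*

*Proof.* Suppose not. Then the affine set of pairs $(P-I,\,P+\sigma I-A^TPA)$ misses the open cone of pairs of positive definite matrices. Separation gives $X,Y\succeq0$, not both zero, such that

$$\operatorname{tr}\big(X(P-I)\big)+\operatorname{tr}\big(Y(P+\sigma I-A^TPA)\big)\le0\quad\text{for all symmetric }P.$$

Therefore $AYA^T=X+Y$ and $\sigma\operatorname{tr}Y\le\operatorname{tr}X$. As $\sigma>0$, we have $X\ne0$.

Let $\mathcal V$ be the range of $Y$. Then $A\mathcal V=\mathcal V+\operatorname{range}X$. Comparing dimensions, $A$ maps $\mathcal V$ bijectively onto itself and $\operatorname{range}X\subseteq\mathcal V$. Let $Z$ be the inverse of $A$ on $\mathcal V$, extended by zero on $\mathcal V^\perp$. Write $X=\sum_i\xi_i\xi_i^T$ with $\xi_i\in\mathcal V$. Iterating $Y=Z(X+Y)Z^T$ yields

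$$\sum_i\sum_{k\ge1}\|Z^k\xi_i\|^2\le\operatorname{tr}Y .$$

In particular, $Z^k\xi_i\to0$. Thus $\xi_i$ lies in the spectral subspace of $Z|_{\mathcal V}$ for the open unit disk. This subspace is contained in $\mathcal U$, and $Z=A_+^{-1}$ on it. Hence $n_+\ge1$, and (4) gives $\lambda_1\operatorname{tr}X\le\operatorname{tr}Y\le\operatorname{tr}X/\sigma$. This contradicts $\sigma>1/\lambda_1$. ∎

*Proof of Theorem 5.* We show that the preconditioned step contracts, then bound the prediction errors, and last bound the states.

*Contraction.* Let $\varepsilon_t=z_t-\theta_{t-1}$, and consider the nonnegative quadratic function

$$\phi(\xi)=\xi^T(P-I)\xi+(1+\sigma)\Big\|\xi-\frac{2y_t}{l_x+\alpha_x}\Big\|^2.$$

Its quadratic part is $P+\sigma I$, and its minimizer is $\Gamma y_t$. By (6) and (A.1),

$$\|A(\varepsilon_t-\Gamma y_t)\|_P^2\le\|\varepsilon_t-\Gamma y_t\|^2_{P+\sigma I}\le\phi(\varepsilon_t)\le\|\varepsilon_t\|_P^2-\big(1-(1+\sigma)\rho^2\big)\|\varepsilon_t\|^2 .$$

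Consequently,

$$\|A(\varepsilon_t-\Gamma y_t)\|_P\le q\|\varepsilon_t\|_P,\qquad q^2=1-\frac{1-(1+\sigma)\rho^2}{\|P\|}<1. \tag{A.3}$$

*Predictions and inputs.* Call a sequence *small* if the sum of its squared norms over the horizon is at most a constant times $V_T$, with the constant independent of $T$, $x_0$ and the costs. By (A.1),

$$\|v_t-\eta_t\|\le\frac{l_u-\alpha_u}{l_u+\alpha_u}\|v_{t-1}-\eta_{t-1}\|+\|\eta_t-\eta_{t-1}\|.$$

By (A.2), $v_t-\eta_t$ is small. So are $v_t-\eta_{t-1}$ and $v_t-v_{t-1}$.

The definitions give $AS_c=S_cW+A^\mu BE$, $\ A\Sigma=\Sigma+A^\mu B-B$, and $S_cb_t=S_cWb_{t-1}-\Gamma y_t$. Hence,

$$\begin{aligned}z_{t+1}&=A(A^\mu x_{t-1}+S_cb_t)+A^\mu Bv_t+\Sigma v_{t+1}\\&=A(z_t-\Gamma y_t)+Bv_t+\Sigma(v_{t+1}-v_t).\end{aligned}$$

By Assumption 2, $\varepsilon_{t+1}=A(\varepsilon_t-\Gamma y_t)+\omega_t$ for $t<T$, where

$$\omega_t=\theta_{t-1}-\theta_t+B(v_t-\eta_{t-1})+\Sigma(v_{t+1}-v_t)$$

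is small. With $\tilde x_t=x_t-\theta_t$, the identity $\theta_{t-1}=A^\mu\theta_{t-1}+\Sigma\eta_{t-1}$ also gives

$$\varepsilon_t=A^\mu\tilde x_{t-1}+\Sigma(v_t-\eta_{t-1})+S_cWb_{t-1}. \tag{A.4}$$

Thus $\|\varepsilon_1\|^2$ is at most a constant times $V_T$. By (A.2) and (A.3), $\varepsilon_t$ is small. Since $\|y_t\|\le l_x\|\varepsilon_t\|$ and $W^\mu=0$, the sequences $b_t$ and $u_t-\eta_t$ are small as well.

*States.* By (A.4), $A^\mu\tilde x_{t-1}$ is small. So is

$$\zeta_t=\tilde x_t-A\tilde x_{t-1}=B(u_t-\eta_t)+A(\theta_{t-1}-\theta_t).$$

With $k=\min\{t,\mu\}$, we have $\tilde x_t=A^k\tilde x_{t-k}+\sum_{i=0}^{k-1}A^i\zeta_{t-i}$, so $\tilde x_t$ is small. Finally, $L_t(x_t^*,u_t^*)\ge L_t(\theta_t,\eta_t)$ and smoothness give

$$\mathcal R\le\sum_{t=1}^T\Big(\frac{l_x}2\|\tilde x_t\|^2+\frac{l_u}2\|u_t-\eta_t\|^2\Big)\le\Lambda V_T.\qquad∎$$

## Appendix B. Proof of Theorem 6

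Besides the Brunn–Minkowski inequality, we use four published results.

- **(G1)** Symmetric convex sets satisfy $\mathbb P(\mathcal S\cap\mathcal S')\ge\mathbb P(\mathcal S)\mathbb P(\mathcal S')$ (Royen, 2014).
- **(G2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(G3)** An integrable convex function $f$ satisfies $\mathbb P(f\le\mathbb Ef)\ge1/2$ (Kwapień, 1994).
- **(G4)** A $1$-Lipschitz function $f$ satisfies $\operatorname{Var}f\le1$ and $\mathbb E\,e^{\beta(f-\mathbb Ef)}\le e^{\beta^2/2}$ for all real $\beta$ (Boucheron et al., 2013, Theorems 3.20 and 5.5).

Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^N$. A *predictor* is an arbitrary sequence of maps $\pi_t:(\mathbb R^N)^{t-1}\to\mathbb R^N$.

The first lemma produces a sequence that escapes a predictor at every step while satisfying a constraint on every window. Its hypothesis involves the constraint only through its Gaussian measure, which is why $C_N$ does not depend on $A$. The proof combines a backward iteration of sets (Bertsekas, 1972) with a use of correlation inequalities familiar from vector balancing (Giannopoulos, 1997).

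**Lemma 11.** *Let $K\ge1$, and let $\mathcal S\subset(\mathbb R^N)^{K+1}$ be bounded, convex and symmetric. Let $c,\beta>0$ satisfy*

$$\mathbb E\,e^{\beta(c-\chi)}<\mathbb P(\mathcal S). \tag{B.1}$$

*For every predictor and every $\tau\ge1$, there are $d_{1-K},\dots,d_\tau\in\mathbb R^N$ such that*

$$(d_{t-K},\dots,d_t)\in\mathcal S,\qquad \|d_t-\pi_t(d_1,\dots,d_{t-1})\|\ge c\qquad(1\le t\le\tau).$$

*Proof.* Let $\Omega_0=(\mathbb R^N)^{K+1}$. Given $\Omega_k$ and $w\in(\mathbb R^N)^K$, let $R_k(w)$ be the radius of a ball in $\mathbb R^N$ with the same volume as the fibre $\{d:(w,d)\in\Omega_k\}$. In particular, $R_0\equiv\infty$. Define

$$\Omega_{k+1}=\mathcal S\cap\big(\mathbb R^N\times\{R_k>c\}\big),\qquad F_k(s)=\mathbb P(R_k>s)\quad(s\ge0).$$

Since $\Omega_1=\mathcal S\subseteq\Omega_0$, induction gives $\Omega_{k+1}\subseteq\Omega_k$ and $F_{k+1}\le F_k$.

Suppose that $k\ge1$ and $\Omega_k$ is convex and symmetric. Then $R_k$ is even, and by Brunn–Minkowski it is concave where the fibre is nonempty. Hence the set $\{(w,s):0\le s<R_k(w)\}$ is convex. It follows that $\Omega_{k+1}$ is convex and symmetric and, by (G2), that $F_k$ is log-concave. By induction, the functions

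$$\psi_k(s)=e^{\beta(s-c)}F_k(s)$$

are all log-concave on $[0,\infty)$.

Among sets of a given volume, the centered ball has the largest Gaussian measure. Using (G1) first and this fact on each fibre second, we obtain

$$\begin{aligned}\mathbb P(\mathcal S)\,\psi_k(c)\le\mathbb P(\Omega_{k+1})&\le\int\mathbb P\big(\chi<R_{k+1}(w)\big)\,d\mathbb P(w)\\&=\mathbb E\,F_{k+1}(\chi)=\mathbb E\big[e^{\beta(c-\chi)}\psi_{k+1}(\chi)\big].\end{aligned} \tag{B.2}$$

We claim that, for every $k$,

$$\psi_k(c)>0\qquad\text{and}\qquad\psi_k(s)\le\psi_k(c)\quad(0\le s\le c). \tag{B.3}$$

This holds for $k=0$ because $F_0\equiv1$. Assume it for $k$. By (B.1) and (B.2), there is $s^*\ge0$ with $\psi_{k+1}(s^*)>\psi_k(c)$. For $s\le c$, on the other hand,

$$\psi_{k+1}(s)\le\psi_k(s)\le\psi_k(c)<\psi_{k+1}(s^*).$$

Thus $s^*>c$, and $\psi_{k+1}(c)=F_{k+1}(c)\ge F_{k+1}(s^*)>0$. Moreover, for $s\le c$, log-concavity gives

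$$\psi_{k+1}(c)\ge\min\{\psi_{k+1}(s),\psi_{k+1}(s^*)\}=\psi_{k+1}(s).$$

This proves (B.3).

Write $w_t=(d_{t-K+1},\dots,d_t)$. By (B.3), we can choose $w_0$ with $R_\tau(w_0)>c$. Suppose that $1\le t\le\tau$ and $R_{\tau-t+1}(w_{t-1})>c$. The corresponding fibre has more volume than a ball of radius $c$, so it contains a point $d_t$ at distance at least $c$ from $\pi_t(d_1,\dots,d_{t-1})$. Then $(w_{t-1},d_t)\in\Omega_{\tau-t+1}$, which means that $(w_{t-1},d_t)\in\mathcal S$ and $R_{\tau-t}(w_t)>c$. Induction on $t$ completes the proof. ∎

The second lemma turns an unpredictable sequence into an initial state and a cost sequence.

**Lemma 12.** *Let $r>1$, $J=rA_+^{-1}$, $\lambda\ge0$ and $c,M>0$. Let $D\in\mathbb R^{n\times N}$ have orthonormal columns in $\mathcal U$, with $\sum_{k\ge0}\|J^kD\|<\infty$. Suppose that, for every predictor and every $T$, there is a sequence $d_1,d_2,\dots$ of vectors of norm at most $M$ such that, for $1\le t\le T+1$,*

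$$\|d_t-\pi_t(d_1,\dots,d_{t-1})\|\ge c,\qquad\|\xi_t\|\le\rho(1+\lambda)c, \tag{B.4}$$

*where $\xi_t=-\lambda Dd_t+\sum_{k\ge1}J^kDd_{t+k}$. Then the conclusion of Theorem 6 holds with this $r$.*

*Proof.* Choose $\delta>0$ with $\delta M\|A_+^{-j}\|\sum_{k\ge0}\|J^kD\|\le1$, and let $h=2\alpha_xl_x/(l_x+\alpha_x)$. Fix an algorithm and a horizon $T$. Set $f_t^u(u)=\frac{\alpha_u}2\|u\|^2$ and $s_{T+1}=0$.

*The answers.* For an arbitrary sequence $(d_t)$, we run the algorithm on answers $y_t$ defined recursively. The answers $y_1,\dots,y_{t-1}$ determine $u_1,\dots,u_{t-1}$ and $s_t$. For $t\le T+1$, put

$$\bar p_t=\frac{1}{\delta r^{t-1}}\Big(s_t+\sum_{i=1}^{t-1}A^{j+t-1-i}Bu_i\Big)+\sum_{i=1}^{t-1}J^{i-t}Dd_i,$$

$$p_t=\bar p_t+(1+\lambda)Dd_t,\qquad y_t=h\,\delta r^{t-1}p_t .$$

Since $\bar p_t$ depends only on $d_1,\dots,d_{t-1}$, the maps $\pi_t=-D^T\bar p_t/(1+\lambda)$, extended by zero for $t>T+1$, form a predictor. Choose $(d_t)$ as in (B.4) for this predictor. Then

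$$\|p_t\|\ge\|D^Tp_t\|=(1+\lambda)\|d_t-\pi_t\|\ge(1+\lambda)c,\qquad\text{so}\qquad\|\xi_t\|\le\rho\|p_t\|. \tag{B.5}$$

*The initial state.* Let

$$x_0=\delta A_+^{-j}\sum_{i\ge1}J^{i-1}Dd_i .$$

Then $\|x_0\|\le1$ and $A^{j+t-1}x_0=\delta r^{t-1}\sum_{i\ge1}J^{i-t}Dd_i$. If the inputs generated above are applied to (2) from $x_0$, the points in (3) are therefore

$$z_t=\delta r^{t-1}(p_t+\xi_t). \tag{B.6}$$

*The costs.* By (B.5), there is a symmetric matrix $\Delta_t$ with $\|\Delta_t\|\le\rho$ and $\Delta_tp_t=\xi_t$. Indeed, one can take $\|\xi_t\|/\|p_t\|$ times a suitable reflection or the identity. Define

$$Q_{t-1}=h(I+\Delta_t)^{-1}.$$

Its eigenvalues lie in $[h/(1+\rho),\,h/(1-\rho)]=[\alpha_x,l_x]$, and (B.6) gives $Q_{t-1}z_t=y_t$. By induction on $t$, the run constructed above is the actual closed loop for $x_0$ and these costs.

*The regret.* Since $z_{T+1}=A^jx_T$, (B.5) and (B.6) yield

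$$\|A^j\|\,\|x_T\|\ge\delta r^T(1-\rho)c .$$

The algorithm thus pays at least $\frac{\alpha_x}2\|x_T\|^2\ge c_0r^{2T}$. In hindsight, Assumption 3 allows steering $x_0$ to the origin in $\mu$ steps, with inputs linear in $x_0$, and staying there at no cost. The optimal cost is therefore at most a constant $c_1$. This proves (9). ∎

*Proof of Theorem 6.* Let $c=\sqrt N/C_N$. We first find $\beta>0$ with

$$\mathbb E\,e^{\beta(c-\chi)}<\tfrac12. \tag{B.7}$$

For $N=1$, the density of $\chi$ is at most $\sqrt{2/\pi}$. Taking $\beta=1/c$ bounds the left side by $e\sqrt{2/\pi}/4.4<0.493$. For $N\ge4$, we have $c=\sqrt N-1.5$, and (G4) gives $\mathbb E\chi\ge\sqrt{N-1}\ge c+1.2$. Taking $\beta=1.2$ and using (G4) again bounds the left side by $e^{-0.72}<0.487$.

Next, let the columns of $D$ be orthonormal eigenvectors of $G$ for $\lambda_1,\dots,\lambda_N$. For $r>1$ close to one, $J=rA_+^{-1}$ has spectral radius below one. Moreover,

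$$\lambda:=\frac1N\sum_{k\ge1}\|J^kD\|_F^2\ \longrightarrow\ \frac{\lambda_1+\dots+\lambda_N}{N}\qquad(r\downarrow1).$$

Since $\rho\nu_N>C_N$, we can fix such an $r$ with $\rho\sqrt{1+1/\lambda}>C_N$. Equivalently,

$$\sqrt{N\lambda(1+\lambda)}<\rho(1+\lambda)c .$$

By (B.7), we can choose $M$ with $\mathbb E\,e^{\beta(c-\chi)}<\frac12-\mathbb P(\chi>M)$. We then choose $K\ge1$ with

$$\sqrt{N\lambda(1+\lambda)}+M\sum_{k>K}\|J^kD\|\le\rho(1+\lambda)c. \tag{B.8}$$

For $(d_0,\dots,d_K)\in(\mathbb R^N)^{K+1}$, consider the convex function

$$f=\Big\|-\lambda Dd_0+\sum_{k=1}^KJ^kDd_k\Big\|^2.$$

Its Gaussian mean is $N\lambda^2+\sum_{k=1}^K\|J^kD\|_F^2\le N\lambda(1+\lambda)$. By (G3), the symmetric convex set

$$\{f\le N\lambda(1+\lambda),\ \|d_K\|\le M\}$$

has measure at least $\frac12-\mathbb P(\chi>M)$. Its intersection $\mathcal S$ with a sufficiently large centered ball therefore satisfies (B.1).

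Finally, given a predictor and $T$, apply Lemma 11 with $\tau=T+1+K$, and set $d_t=0$ for $t>\tau$. Then $\|d_t\|\le M$ for all $t\ge1$, and the first inequality in (B.4) holds. For $t\le T+1$, the window $(d_t,\dots,d_{t+K})$ lies in $\mathcal S$, so (B.8) gives the second inequality in (B.4). Lemma 12 completes the proof. ∎

## Appendix C. Proof of Proposition 9

For the lower bound, let $D$ be a unit eigenvector for $a$. Since $1/(|a|-1)<\rho$, there is $r\in(1,|a|)$ with

$$\sum_{k\ge1}\|J^kD\|=\frac{r}{|a|-r}\le\rho .$$

Given a predictor, choose $d_t\in\{-1,1\}$ at distance at least one from $\pi_t(d_1,\dots,d_{t-1})$. Then (B.4) holds with $\lambda=0$ and $c=M=1$, and Lemma 12 applies.

For the upper bound, we maintain a shrinking range for the error, in the spirit of the zooming quantizers of Brockett and Liberzon (2000). Let $\kappa=l_x/\alpha_x$ and $q=\rho|a|/(1+\rho)<1$. Choose $K$ with $\kappa q^K\le1/2$, and divide time into blocks of length $K$. With $y_t=\nabla f^x_{t-1}(x_{t-1})$ and $v_t$ as in Algorithm 1, set

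$$w_t=\begin{cases}|y_t|/\alpha_x&\text{at the start of a block,}\\ \min\{qw_{t-1},\,|y_t|/\alpha_x\}&\text{otherwise,}\end{cases}\qquad u_t=v_t-a\,\frac{\operatorname{sign}(y_t)\,w_t}{1+\rho}.$$

The error $\varepsilon_t=x_{t-1}-\theta_{t-1}$ has the sign of $y_t$ and satisfies $\alpha_x|\varepsilon_t|\le|y_t|\le l_x|\varepsilon_t|$. It evolves as

$$\varepsilon_{t+1}=a\Big(\varepsilon_t-\frac{\operatorname{sign}(\varepsilon_t)\,w_t}{1+\rho}\Big)+\omega_t,\qquad\omega_t=\theta_{t-1}-\theta_t+v_t-\eta_{t-1},$$

where $\omega_t$ is small in the sense of Appendix A.

Let $o_t=\max\{|\varepsilon_t|-w_t,0\}$, which vanishes at the start of each block. Then $w_t/\kappa\le|\varepsilon_t|\le w_t+o_t$. The interval $[w_t/\kappa,w_t]$ has midpoint $w_t/(1+\rho)$ and half-length $\rho w_t/(1+\rho)$. Therefore,

$$|\varepsilon_{t+1}|\le qw_t+|a|o_t+|\omega_t|,\qquad o_{t+1}\le|a|o_t+|\omega_t|,$$

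where the second inequality also uses $|\varepsilon_{t+1}|\le|y_{t+1}|/\alpha_x$. For a block starting at $t$ and $1\le i\le K$, it follows that

$$|\varepsilon_{t+i}|\le\kappa q^i|\varepsilon_t|+\sum_{k=0}^{i-1}|a|^{i-1-k}|\omega_{t+k}|.$$

Taking $i=K$ and applying (A.2) shows that the errors at the starts of the blocks form a small sequence. The cases $i<K$ then show that the whole sequence $\varepsilon_1,\dots,\varepsilon_{T+1}$ is small. Since $w_t\le\kappa|\varepsilon_t|$, the sequence $u_t-\eta_t$ is small too, and (8) follows as in Appendix A. ∎
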